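# Sharp Thresholds for Merging Separately Computed Descent Directions in Nonsmooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiple subgradient descent bundle method finds a descent direction for each objective separately and merges these directions once. We determine how many merging rounds are needed to obtain a direction that is guaranteed to decrease all the objectives. The objectives are convex, their subgradients have norm at most one, and the convex hull of the subdifferentials is at distance at least $\gamma$ from the origin. Computations involving a single objective are free.

In high dimension there are two sharp thresholds for $r$ rounds. If the objectives are few compared with the length of their messages, the threshold for $\gamma$ is $1/(2r)$. If they are many, it is $1/t_r$, where $t_0=0$ and $t_k=1+\sqrt{1+t_{k-1}^2}$. Thus many objectives asymptotically double the number of rounds. Explicit deterministic methods succeed above the thresholds. Below them every randomized method fails, even with messages of length exponential in the dimension.

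**Keywords:** Communication complexity, Descent methods, Multiobjective optimization, Nonsmooth optimization

## 1 Introduction

A descent method for a multiobjective problem needs a direction along which all the objectives decrease. The objectives often come from different models, so it is attractive to process them separately. In the smooth case this is easy: each objective supplies its gradient, and the minimum norm element of their convex hull gives a common descent direction [8].

Wilppu, Karmitsa and Mäkelä [22] carried this idea over to convex nonsmooth problems. In their multiple subgradient descent bundle method (MSGDB), each objective supplies a descent direction of its own, and the directions are merged by the same minimum norm rule. The merged direction can fail to be a common descent direction (Example 2.1), and the journal version [15] describes the merging as an attempt. One remedy is to collect more subgradients until a descent test is passed, as in [10].

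This raises the question studied here. *If each objective may work on its own for as long as it likes, how many times must the results be merged?*

Related questions have been considered in distributed computing. For minimizing a sum of Lipschitz convex functions to accuracy $\varepsilon$, lower bounds of order $1/\varepsilon$ rounds are proved in [2, 20] under structural assumptions on the algorithm. Bounds for several rounds without such assumptions are asked for in [2]. A distributed perceptron may take order $\gamma^{-2}$ rounds at margin $\gamma$ [4]. Communication bounds in terms of the dimension and the number of constraints appear in [3, 5]. The closest geometric work is [21], which estimates the loss caused by merging coresets for the minimum norm problem. None of these works gives an exact number of rounds.

In this paper we find that number, apart from boundary values of $\gamma$. There are $m\ge2$ objectives on $\mathbb R^n$ with subgradients in the unit ball, and each objective announces $b$ bits per round. A method must never return a wrong direction. It must return a direction whenever the convex hull of the subdifferentials is at distance at least $\gamma$ from the origin. With a constant $C$ depending only on $r$ and $\gamma$, we prove the following.

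- If $\gamma>1/(2r)$, then $r$ rounds suffice when $b\ge m^Cn\log(2n)$. If $\gamma<1/(2r)$, they do not suffice when $n\ge C\log(2b)$.
- If $\gamma>1/t_r$, then $r$ rounds suffice for every $m$, with one vector per objective and round. If $\gamma<1/t_r$, they do not suffice when $n\ge C\log(2b)$ and $m\ge(2b)^C$.

Here $t_r=r+\frac12\log r+O(1)$. For $r=1$ both thresholds equal $1/2$, and this value is attained by the rule of MSGDB applied to steepest descent directions. From the second round on, the two thresholds differ.

The numbers $t_k/2$ form Nesterov's sequence [16]. A variant of it governs the exact oracle complexity of smooth convex minimization [9, 13]. Here it gives an exact limit for nonsmooth objectives, with no oracle or linear span assumption.

Section 2 defines the model. Section 3 contains the two methods and Section 4 the matching lower bounds. Section 5 concludes the paper.

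## 2 Preliminaries

We consider the problem

$$\min_{x\in\mathbb R^n}\ \{f_1(x),\dots,f_m(x)\},$$

where $m\ge2$ and the functions $f_i:\mathbb R^n\to\mathbb R$ are convex. A point $x$ is fixed, and we assume that $\|\xi\|\le1$ for all $\xi\in\partial f_i(x)$ and all $i$. Norms are Euclidean, logarithms are natural and $[N]=\{1,\dots,N\}$.

The directional derivative $f_i'(x;d)=\max\{\xi^Td\mid\xi\in\partial f_i(x)\}$ is 1-Lipschitz in $d$. We call $d$ a *common descent direction* if $f_i'(x;d)<0$ for all $i$. Let

$$\gamma(x)=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{i=1}^m\partial f_i(x)\Big).$$

The point $x$ is *Pareto stationary* if $\gamma(x)=0$. This happens exactly when there is no common descent direction.

Define the closed convex sets

$$W_i=\{d\in\mathbb R^n\mid f_i'(x;d)\le-1\},$$

and let $P_i$ be the projection onto $W_i$. If some $W_i$ is empty, then $x$ is Pareto stationary and our methods report failure. By the Lipschitz property,

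$$\max_i\operatorname{dist}(d,W_i)<1\quad\Longrightarrow\quad d\text{ is a common descent direction.}\tag{1}$$

The minimum norm element $p$ of a compact convex set satisfies $\xi^Tp\ge\|p\|^2$ for every $\xi$ in the set. Hence, if $\gamma(x)>0$, the choice $d^*=-p/\|p\|^2$ gives

$$d^*\in\bigcap_{i=1}^mW_i,\qquad R:=\|d^*\|=1/\gamma(x).\tag{2}$$

Similarly, $P_i(0)=-\xi_i^*/\|\xi_i^*\|^2$, where $\xi_i^*$ is the minimum norm element of $\partial f_i(x)$. Thus $P_i(0)$ is a steepest descent direction of $f_i$. Applied to the subgradients $\xi_i^*$, the merging rule of MSGDB returns $-p^*$, where $p^*$ is the minimum norm element of $\operatorname{conv}\{\xi_1^*,\dots,\xi_m^*\}$.

**Example 2.1.** Up to a common scaling, let $f_1(x)=\max\{x_1+x_2,\,4x_1-x_2\}$ and $f_2(x)=-x_1+x_2$. At the origin $\xi_1^*=(1,1)$, $\xi_2^*=(-1,1)$ and $p^*=(0,1)$. Then $f_1'(0;-p^*)=1>0$, although $(-1,-2)$ is a common descent direction. Thus Theorem 3.4 of [22] needs an additional hypothesis.

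Next we formalize what it means to treat the objectives separately.

**Definition 2.2.** An *$(r,b)$-protocol* has $m$ agents, and agent $i$ knows $x$ and $f_i$. In each of $r$ rounds, all agents simultaneously write $b$ bits each on a public board. A message is an arbitrary function of the agent's input, the earlier rounds and a shared random string. The output is a function of the final board and the random string. For $\gamma\in(0,1]$ we consider two kinds of protocols.

1. A *$\gamma$-descent protocol* is deterministic and returns either a common descent direction or a failure report. It does not fail if $\gamma(x)\ge\gamma$.
2. A *$\gamma$-test* distinguishes $\gamma(x)=0$ from $\gamma(x)\ge\gamma$, and is correct with probability at least $2/3$ in both cases.

Every $\gamma$-descent protocol gives a $\gamma$-test. We prove upper bounds for descent protocols and lower bounds for tests. A protocol might also merely guess a direction that is a common descent direction with probability at least $2/3$ when $\gamma(x)\ge\gamma$. One more round, in which the agents check the guess, turns it into a $\gamma$-test. Hence guessing saves at most one round.

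We use three standard facts, where TV denotes total variation distance.

**(F1)** [6] Let $Y_1,\dots,Y_H$ be independent, and let $E$ be an event of probability at least $e^{-\kappa}$. Then

$$\frac1H\sum_{h=1}^H\mathrm{TV}\big(\operatorname{law}(Y_h\mid E),\operatorname{law}(Y_h)\big)\le\sqrt{\frac{\kappa}{2H}}.$$

Indeed, the relative entropies of the marginals sum to at most $\kappa$, and the inequalities of Pinsker and Jensen apply.

**(F2)** [12] Let $\mathcal X$ be a finite subset of a Euclidean unit ball and let $\varepsilon\in(0,1)$. If $n\ge C\varepsilon^{-2}\log(2|\mathcal X|)$, with $C$ an absolute constant, then some linear map $A$ into $\mathbb R^n$ satisfies $|(Ay)^T(Az)-y^Tz|\le\varepsilon$ for all $y,z\in\mathcal X$.

**(F3)** [11] Let $J$ be a uniformly random subset of $[L]$ of size $\beta L$, and fix a nonempty set $D\subseteq[L]$. For $s>0$, the probability that $|D\cap J|\ge(\beta+s)|D|$ is at most $e^{-2s^2|D|}$.

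## 3 Methods

By (1), it is enough to find a point close to all the sets $W_i$. We first describe two methods that exchange real vectors, and then round the messages.

### 3.1 Accelerated merging

Let $t_0=0$ and $t_k=1+\sqrt{1+t_{k-1}^2}$. Then $t_1=2$ and

$$t_k(t_k-2)=t_{k-1}^2.\tag{3}$$

The increments are $t_k-t_{k-1}=1+\big(t_{k-1}+\sqrt{1+t_{k-1}^2}\big)^{-1}$. Summing them gives first $t_k=k+O(\log k)$ and then $t_k=k+\frac12\log k+O(1)$.

The following method is patterned on Nesterov's accelerated scheme for minimax problems [17, Section 2.3]. Its cuts and coefficients are adapted to projections.

**Algorithm 1.** Accelerated merging

Step 1: (*Initialization*) Set $c_0=v_0=0$ and $d_{i,0}=0$ for all $i$. Perform Steps 2 and 3 for $k=1,\dots,r$.

Step 2: (*Individual directions*) Set
$$y_k=\frac{(t_k-2)c_{k-1}+v_{k-1}}{t_k-1}.$$
Agent $i$ announces $d_{i,k}=P_i(y_k)$.

Step 3: (*Merging*) Let $v_k$ be the point nearest to $v_{k-1}$ among those $v$ that satisfy
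$$(d_{i,k}-y_k)^T\big((t_k-2)d_{i,k-1}+v-(t_k-1)d_{i,k}\big)\ge0\quad\text{for all }i.\tag{4}$$
If there is no such point, report failure. Otherwise set $c_k=y_k+(v_k-v_{k-1})/t_k$.

Step 4: (*Acceptance*) Return $c_r$ if $\|d_{i,r}-c_r\|<1$ for all $i$. Otherwise report failure.

For $k=1$, the constraints (4) read $\xi_i^{*T}v\le-1$. Hence $c_1=-p^*/(2\|p^*\|^2)$ when $p^*\ne0$. The first round is therefore the merging rule of MSGDB.

**Theorem 3.1.** *If $\gamma(x)>0$, then $\|d_{i,r}-c_r\|\le R/t_r$ for all $i$. In particular, Algorithm 1 returns a common descent direction whenever $\gamma(x)>1/t_r$.*

*Proof.* The point $((t_k-2)d_{i,k-1}+d^*)/(t_k-1)$ belongs to $W_i$. This holds also for $k=1$, since $t_1=2$. By the variational inequality for $P_i$, the point $v=d^*$ therefore satisfies (4). Put $\delta_k=v_k-v_{k-1}$. The projection in Step 3 gives $\|\delta_k\|^2\le\|v_{k-1}-d^*\|^2-\|v_k-d^*\|^2$, and so

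$$\sum_{k=1}^r\|\delta_k\|^2\le R^2.\tag{5}$$

Fix $i$ and $k$, and write $g=d_{i,k}-y_k$ and $a=d_{i,k-1}-c_{k-1}$. By the definition of $y_k$, the constraint (4) at $v_k$ becomes

$$g^T\delta_k\ge(t_k-1)\|g\|^2-(t_k-2)g^Ta.$$

Using this and (3), we obtain

$$\begin{aligned}t_k^2\|d_{i,k}-c_k\|^2&=\|t_kg-\delta_k\|^2\\&\le t_k(t_k-2)\big(2g^Ta-\|g\|^2\big)+\|\delta_k\|^2\\&\le t_{k-1}^2\|d_{i,k-1}-c_{k-1}\|^2+\|\delta_k\|^2.\end{aligned}\tag{6}$$

Summing (6) over $k$ and applying (5) proves the estimate. The last claim follows from (1) and (2). □

In particular, the rule of MSGDB applied to steepest descent directions is valid whenever $\gamma(x)>1/2$.

### 3.2 Merging by reflections

A fixed group of objectives can make faster progress. Let $(i_1,\dots,i_K)\in[m]^K$, and let a bar denote the average over $l\in[K]$. Starting from $z_{l,0}=0$, compute for $k=1,\dots,r$

$$p_{l,k}=P_{i_l}(z_{l,k-1}),\qquad y_{l,k}=2p_{l,k}-z_{l,k-1},\qquad z_{l,k}=2\bar y_k-y_{l,k}.\tag{7}$$

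Finally, set $q_l=\frac1r\sum_{k=1}^rp_{l,k}\in W_{i_l}$.

This is Peaceman–Rachford splitting [14] in a product space. The next lemma is a form of its known ergodic estimate [7]. We include the proof because the constant matters.

**Lemma 3.2.** *If $\gamma(x)>0$, then*

$$\frac1K\sum_{l=1}^K\|q_l-\bar q\|^2\le\frac{R^2}{4r^2}\qquad\text{and}\qquad\|\bar q-d^*\|\le R.$$

*Proof.* The reflection $2P_i-I$ is nonexpansive and fixes $d^*$. The last operation in (7) preserves the mean squared distance to $d^*$. Hence this mean is at most $R^2$ for each of the families $(z_{l,k})_l$, $(y_{l,k})_l$ and $(p_{l,k})_l$. The second claim follows by convexity. Moreover,

$$2rq_l=\sum_{k=1}^r(y_{l,k}+z_{l,k-1})=y_{l,r}+2\sum_{k=1}^{r-1}\bar y_k,$$

so $q_l-\bar q=(y_{l,r}-\bar y_r)/(2r)$. The mean squared distance of the points $y_{l,r}$ to their average is at most that to $d^*$. This proves the first claim. □

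We do not know in advance which objectives are in conflict, so we run all groups of size $K$ at the same time.

**Algorithm 2.** Merging by reflections

Step 1: (*Individual directions*) Run (7) in parallel for all tuples in $[m]^K$. In round $k$ the agents announce the points $p_{l,k}$.

Step 2: (*Merging*) Let $D_i\subseteq W_i$ be the convex hull of all points $q_l$ with $i_l=i$, taken over all tuples. Find a minimizer $c$ of $\max_i\operatorname{dist}(c,D_i)$, and denote the minimum by $\rho$.

Step 3: (*Acceptance*) Return $c$ if $\rho<1$. Otherwise report failure.

**Theorem 3.3.** *If $\gamma(x)>0$, then*

$$\rho\le R\Big(\frac1{2r}+\frac2{\sqrt K}\Big).$$

*If $m=2$, running only the tuple $(1,2)$ gives $\rho\le R/(2r)$.*

*Proof.* For the tuple $(1,2)$ we have $\|q_1-\bar q\|=\|q_2-\bar q\|$, so the last claim follows from Lemma 3.2.

For the first claim we use Maurey's sampling argument [19]. Let $\varphi_i=\operatorname{dist}(\cdot,D_i)$, and let $B$ be the closed ball with center $d^*$ and radius $R$. By the minimax theorem there is a probability vector $\lambda$ such that

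$$\rho\le\min_{c\in B}\max_i\varphi_i(c)=\min_{c\in B}\sum_i\lambda_i\varphi_i(c).$$

Let $c^\circ$ attain the last minimum. There are $g_i\in\partial\varphi_i(c^\circ)$ such that $g=\sum_i\lambda_ig_i$ satisfies $g^T(c-c^\circ)\ge0$ on $B$. Note that $\|g_i\|\le1$.

Draw $i_1,\dots,i_K$ independently according to $\lambda$, and put $\bar g=\frac1K\sum_lg_{i_l}$. By Lemma 3.2, the point $\bar q$ of this tuple lies in $B$, and

$$\frac R{2r}\ge\frac1K\sum_l\varphi_{i_l}(\bar q)\ge\frac1K\sum_l\varphi_{i_l}(c^\circ)-2R\|\bar g-g\|.$$

Taking expectations and using $\mathbb E\|\bar g-g\|\le K^{-1/2}$ completes the proof. □

### 3.3 Messages of finite length

**Theorem 3.4.** *Let $r\ge1$ and $\gamma\in(0,1]$. There is a constant $C=C(r,\gamma)$ such that a $\gamma$-descent protocol with $r$ rounds exists in each of the following cases:*

1. *$\gamma>1/t_r$ and $b\ge Cn\log(2n)$;*
2. *$\gamma>1/(2r)$ and $b\ge m^Cn\log(2n)$.*

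*Proof.* Implied constants depend only on $r$ and $\gamma$. Fix $\eta\in(0,1]$. Each projection is replaced by a point of the grid $(\eta/\sqrt n)\mathbb Z^n$ within distance $\eta$ of it. All other vectors are functions of the board and need not be sent. In the acceptance tests we replace $1$ by $1-\eta$. Convex combinations of the points announced by agent $i$ lie within $\eta$ of $W_i$. By (1), an accepted direction is therefore always a common descent direction. Assume from now on that $\gamma(x)\ge\gamma$, so that $R\le1/\gamma$.

In case 1 we use Algorithm 1 and replace the right side of (4) by $-\zeta$. As long as $d^*$ is feasible, $\|v_k-d^*\|\le R$ and $\|\delta_k\|\le R$. Also $\|d_{i,k}-d^*\|\le\|y_k-d^*\|+\eta$. Thus all vectors up to the next merging step have norm $O(1)$, and rounding changes the left side of (4) at $d^*$ by $O(\eta)$. By induction, a suitable $\zeta=O(\eta)$ keeps $d^*$ feasible throughout. The estimate (6) acquires the additional term $2t_k\zeta$, and hence

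$$\|d_{i,r}-c_r\|^2\le(\gamma t_r)^{-2}+O(\eta).$$

For a sufficiently small $\eta=\eta(r,\gamma)$, the direction is accepted.

In case 2 we use Algorithm 2, with $K$ chosen so that $1/(2r)+2/\sqrt K<\gamma$. The operations in (7) are Lipschitz with absolute constants in the norm $\max_l\|\cdot\|$. Hence all vectors have norm $O(1)$, and the rounded run differs from the exact one by $O(\eta)$. By Theorem 3.3, the direction is again accepted for small $\eta$.

In both cases an agent whose vector exceeds the norm bound just obtained announces failure instead. Each vector then takes $O(n\log(2n))$ bits. In each round an agent sends one vector in case 1 and $Km^{K-1}$ vectors in case 2. □

## 4 Lower bounds

We now show that neither threshold in Theorem 3.4 can be lowered. Each agent receives a large random table that describes its subdifferential. Pareto stationarity depends on a few entries whose addresses cannot be found in time.

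The round-by-round argument follows the idea of pointer chasing [18]. Hiding a point among many nearly orthogonal ones was used for one-pass geometric lower bounds in [1]. The exact constants come from the constructions in Sections 4.2 and 4.3.

### 4.1 Tables with planted entries

Fix positive integers $H_1,\dots,H_r$ and finite alphabets $\Sigma_0,\dots,\Sigma_r$ with $\Sigma_r=\{0,1\}$. Put $N_j=|\Sigma_j|\cdots|\Sigma_r|$. An *address of depth $j$* is an element of $[H_1]\times\dots\times[H_j]$, and the address of depth zero is $\emptyset$. A *table* assigns a symbol of $\Sigma_j$ to every address of depth $j$, for $0\le j\le r$.

A *planting* $\sigma$ consists of the following data:

- sets of agents $[m]=S_0\supseteq S_1\supseteq\dots\supseteq S_r$ of prescribed sizes $m_j=|S_j|$;
- for each $i\in S_j$, an address $\pi_i^j$ of depth $j$, where $\pi_i^j=(\pi_i^{j-1},h_i^j)$ if $j\ge1$;
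- for each $i\in S_j$ with $j<r$, a symbol $z_i^j\in\Sigma_j$.

Given an *answer* $\omega\in\{0,1\}$, put $z_i^r=\omega$ for $i\in S_r$. The inputs are generated by drawing a random planting and independent uniform tables $Z_1,\dots,Z_m$. Then $Z_i(\pi_i^j)$ is overwritten by $z_i^j$ for all $j$ and all $i\in S_j$.

Let $\sigma_j$ be the list of planted entries $(i,\pi_i^l,z_i^l)$ of depths $l<j$. We call the random planting *hidden* if the following holds for all $i\in[m]$ and $j\in[r]$: conditionally on $i\in S_j$, on $\sigma_{j-1}$ and on $(\pi_i^{j-1},z_i^{j-1})$, the letter $h_i^j$ is uniform in $[H_j]$.

**Lemma 4.1.** *Suppose that the planting is hidden and that*

$$H_j\ge b\,(100\,r\,m_jN_j)^3\qquad\text{for all }j\in[r].\tag{8}$$

*Consider any deterministic $(r,b)$-protocol whose inputs are the tables. The laws of its final board for $\omega=0$ and $\omega=1$ are at total variation distance at most $1/25$.*

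*Proof.* Fix $\omega$. For $0\le l\le r+1$, let $\mathbb P_l$ describe the experiment in which only the entries of depth less than $l$ are overwritten. Let $\Pi_j$ be the board after $j$ rounds. Let $\delta_j$ be the largest total variation distance between the laws of $(\sigma,\Pi_j)$ under $\mathbb P_j$ and $\mathbb P_l$, over $l\ge j$. Clearly $\delta_0=0$. We prove that

$$\delta_j\le\delta_{j-1}+\frac1{50r}\qquad\text{for }j\in[r].\tag{9}$$

This suffices, since $\mathbb P_{r+1}$ is the actual experiment and $\mathbb P_r$ does not depend on $\omega$.

*The likelihood ratio.* Given $\sigma$, the tables are independent under every $\mathbb P_l$. Let $\mu_i$ be the conditional law of $Z_i$ under $\mathbb P_j$. For a board $\tau$, the *cell* $R_i(\tau)$ is the set of tables with which agent $i$ would write its messages in $\tau$, given the preceding rounds of $\tau$. The board $\tau$ occurs exactly when $Z_i\in R_i(\tau)$ for all $i$.

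Passing from $\mathbb P_j$ to $\mathbb P_l$ leaves $\mu_i$ unchanged if $i\notin S_j$. If $i\in S_j$, it conditions $\mu_i$ on an event $E_i$ with $\mu_i(E_i)\ge1/N_j$. This event depends only on the subtable of addresses beginning with $\pi_i^j$.

Let $\Delta_i$ be the total variation distance between the law of this subtable under $\mu_i(\cdot\mid R_i(\Pi_j))$ and the uniform law. By Bayes' formula, the likelihood ratio of $\mathbb P_l$ to $\mathbb P_j$ at $(\sigma,\Pi_j)$ is

$$\prod_{i\in S_j}\frac{\mu_i(E_i\mid R_i(\Pi_j))}{\mu_i(E_i)}\ge\prod_{i\in S_j}\max\{0,1-N_j\Delta_i\}\ge1-N_j\sum_{i\in S_j}\Delta_i.$$

Consequently,

$$\delta_j\le\mathbb E_j\min\Big\{1,\ N_j\sum_{i\in S_j}\Delta_i\Big\}.\tag{10}$$

*Small cells.* Put $\kappa=rb+\log(100rm_j)\le100rm_jb$. Call a cell of agent $i$ *large* if its $\mu_i$-measure is at least $e^{-\kappa}$. Once the other tables are fixed, at most $2^{rb}$ boards can occur. Hence, under $\mathbb P_j$, the probability that $R_i(\Pi_j)$ is not large for some $i\in S_j$ is at most

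$$m_j2^{rb}e^{-\kappa}\le\frac1{100r}.$$

*Large cells.* Let $i\in S_j$. Under $\mathbb P_j$, given $(\sigma,\Pi_{j-1})$, the table $Z_i$ has law $\mu_i(\cdot\mid R_i(\Pi_{j-1}))$. The next message of agent $i$ partitions $R_i(\Pi_{j-1})$ into cells. Let $e_i$ be the sum, over the large cells of this partition, of the conditional probability of the cell times its value of $\Delta_i$. An empty sum is zero, so $e_i$ is defined for every value of $(\sigma,\Pi_{j-1})$.

By (10), Jensen's inequality and the definition of $\delta_{j-1}$,

$$\begin{aligned}\delta_j&\le\frac1{100r}+\mathbb E_j\min\Big\{1,\ N_j\sum_{i\in S_j}e_i\Big\}\\&\le\frac1{100r}+\delta_{j-1}+N_j\,\mathbb E_{j-1}\sum_{i\in S_j}e_i.\end{aligned}\tag{11}$$

The number $e_i$ depends only on $\Pi_{j-1}$, the planted entries of agent $i$ of depth less than $j$, and $h_i^j$. Under $\mu_i$, the $H_j$ subtables beginning with $(\pi_i^{j-1},h)$ are independent and uniform. Apply (F1) to each large cell. It follows that the average of $e_i$ over the values of $h_i^j$, with the other arguments fixed, is at most $\sqrt{\kappa/(2H_j)}$.

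Under $\mathbb P_{j-1}$, the board is conditionally independent of $\sigma$ given $\sigma_{j-1}$. Since the planting is hidden, $h_i^j$ is therefore uniform given $i\in S_j$ and the other arguments of $e_i$. By (8), the last term of (11) is at most

$$N_jm_j\sqrt{\frac\kappa{2H_j}}\le\frac1{100r}.$$

This proves (9). □

The next lemma converts tables into objective functions.

**Lemma 4.2.** *For $0<\gamma<\gamma'\le1$ there are $\varepsilon>0$ and $C_0$, depending only on $\gamma$ and $\gamma'$, with the following property. Consider a hidden planting satisfying (8) and a finite subset $\mathcal X$ of a Euclidean unit ball. Let each table of agent $i$ determine a nonempty set $C_i\subseteq\mathcal X$. Assume that the planted tables always satisfy these conditions:*

1. *if $\omega=0$, some $w\in\mathcal X$ has $w^T\xi\ge\gamma'$ for all $\xi\in\bigcup_iC_i$;*
2. *if $\omega=1$, the set $\operatorname{conv}\bigcup_iC_i$ contains a point of $\mathcal X$ of norm at most $\varepsilon$.*

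*Then no $(r,b)$-protocol is a $\gamma$-test for $m$ objectives in dimension $n\ge C_0\log(2|\mathcal X|)$.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $\gamma'-5\varepsilon\ge\gamma(1+\varepsilon)(1+3\varepsilon)$. Fix a map $A$ as in (F2). It does not depend on the tables or the planting. Take $x=0$ and

$$f_i(y)=\frac{\max_{\xi\in C_i}(A\xi)^Ty+2\varepsilon\|y\|}{1+3\varepsilon}.$$

We apply (F2) also to the normalized nonzero points of $\mathcal X$, which at most doubles the size of the set. Then $\|A\xi\|\le(1+\varepsilon)\|\xi\|$ on $\mathcal X$, so the functions $f_i$ are convex and 1-Lipschitz.

If $\omega=1$, then $\operatorname{conv}\bigcup_iAC_i$ contains a point of norm at most $2\varepsilon$. Hence $\gamma(0)=0$.

If $\omega=0$, every subgradient at zero has inner product at least $(\gamma'-5\varepsilon)/(1+3\varepsilon)$ with $Aw$. Since $\|Aw\|\le1+\varepsilon$, we get $\gamma(0)\ge\gamma$.

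A $\gamma$-test would thus distinguish the two answers with a difference of probabilities of at least $1/3$. The same would hold for some fixed random string, contrary to Lemma 4.1. □

### 4.2 Two conflicting objectives

**Theorem 4.3.** *Let $r\ge1$ and $0<\gamma<1/(2r)$. There is a constant $C=C(r,\gamma)$ such that no $(r,b)$-protocol is a $\gamma$-test if $m\ge2$ and $n\ge C\log(2b)$.*

*Proof.* Let $S_j=\{1,2\}$ for $j\ge1$, and let $\Sigma_j=[H_{j+1}]$ for $j<r$. Choose $H_r,\dots,H_1$, in this order, with equality in (8). Then $\log H_j=O(\log(2b))$, with a constant depending on $r$.

Draw independent uniform addresses $s^*$ and $u^*$ of depth $r$. Write $s_{\le j}$ for the first $j$ letters of an address $s$, and set

$$\pi_1^j=u^*_{\le j},\qquad\pi_2^j=s^*_{\le j},\qquad z_1^j=s^*_{j+1},\qquad z_2^j=u^*_{j+1},$$

where the symbols are defined for $j<r$. For $i>2$, set $z_i^0=s_1^*$. This planting is hidden, because $u_j^*$ is independent of $(s^*_{\le j},u^*_{\le j-1})$, and symmetrically for $s_j^*$.

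Take orthonormal vectors $e_1(\pi)$ and $e_2(\pi)$, indexed by the nonempty addresses $\pi$. For every address $u$ of depth $r$, agent 1 reads the letters $s_j=Z_1(u_{\le j-1})$ and forms

$$\xi_1(u)=\frac1{\sqrt{2r}}\Big(\sum_{j=1}^re_1(s_{\le j})-\sum_{j=1}^{r-1}e_2(u_{\le j})-Z_1(u)\,e_2(u)\Big).$$

Let $C_1$ consist of these vectors. Define $\xi_2(s)$ and $C_2$ by interchanging the roles of the two agents. For $i>2$, let $C_i=\{e_1(Z_i(\emptyset))/\sqrt{2r}\}$. All these vectors have norm at most one.

If $\omega=1$, then $\xi_1(u^*)+\xi_2(s^*)=0$. If $\omega=0$, consider the unit vector

$$w=\frac1{\sqrt{2r}}\sum_{j=1}^r\big(e_1(s^*_{\le j})+e_2(u^*_{\le j})\big).$$

Suppose that the longest common prefix of $u$ and $u^*$ has length $l<r$. Then the first $l+1$ letters read by agent 1 agree with $s^*$, and

$$w^T\xi_1(u)\ge\frac{(l+1)-l}{2r}=\frac1{2r}.$$

For $u=u^*$ the inner product is $(r-(r-1))/(2r)=1/(2r)$. The same argument applies to $C_2$, and for $i>2$ the inner product also equals $1/(2r)$.

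Let $\mathcal X$ consist of zero and all possible vectors of the above forms. Then $\log(2|\mathcal X|)=O(\log(2b))$, and Lemma 4.2 applies with $\gamma'=1/(2r)$. □

### 4.3 Many objectives

Algorithm 2 uses a separate message for every group of objectives that might be in conflict. In the next construction each agent belongs to far more such groups than it can report on.

**Theorem 4.4.** *Let $r\ge1$ and $0<\gamma<1/t_r$. There is a constant $C=C(r,\gamma)$ such that no $(r,b)$-protocol is a $\gamma$-test if $m\ge(2b)^C$ and $n\ge C\log(2b)$.*

*Proof.* Implied constants depend only on $r$ and $\gamma$.

*Parameters.* Fix $\gamma'\in(\gamma,1/t_r)$, take $\varepsilon$ from Lemma 4.2, and choose an integer $q\ge\varepsilon^{-2}$. For $\beta_1,\dots,\beta_r\in(0,1)$, define $A_0=0$ and

$$A_k=\sum_{j=1}^k\frac1{(1-\beta_j)\beta_j\cdots\beta_k}=\frac1{\beta_k}\Big(A_{k-1}+\frac1{1-\beta_k}\Big).$$

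If $\beta_j=1-1/t_j$ for all $j$, then induction and (3) give

$$A_k=\frac{t_{k-1}^2+t_k}{1-1/t_k}=t_k^2.$$

By continuity, we can fix rational numbers $\beta_j\in(0,1)$ and $\eta\in(0,1)$ such that

$$(1-\eta)/\sqrt{A_r}\ge\gamma'.\tag{12}$$

Put $\beta=\beta_1\cdots\beta_r$, and let $\Sigma_j=\{0,1\}$ for $j\ge1$.

*Partial maps.* We construct integers $L_0,\dots,L_r$ with $L_r=1$, and partial maps $\phi_h^j$ from $[L_{j-1}]$ onto $[L_j]$ for $h\in[H_j]$. Every fibre of $\phi_h^j$ has size $\beta_jL_{j-1}/L_j$, so its domain has density $\beta_j$. We also require that

$$|D\setminus\operatorname{dom}\phi_{h'}^j|\ge(1-\eta)(1-\beta_j)|D|\tag{13}$$

whenever $D$ is the domain of a composition $\phi^l_{h_l}\circ\dots\circ\phi^j_{h_j}$ with $l\ge j$ and $h_j\ne h'$.

Proceed from $j=r$ down to $j=1$. Given $L_j$, set $m_j=q^{L_j}$ and define $H_j$ by equality in (8). Let $L_{j-1}$ be a multiple of $L_j$ times the denominator of $\beta_j$. Choose the maps $\phi_h^j$ independently and uniformly among those with the prescribed fibre sizes.

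Each set $D$ in (13) has at least $\beta L_{j-1}$ elements and is independent of $\phi_{h'}^j$. By (F3), the probability that (13) fails somewhere at level $j$ is at most

$$rH_j^2H_{j+1}\cdots H_r\exp\big(-2\eta^2(1-\beta_j)^2\beta L_{j-1}\big).$$

This is less than one for some $L_{j-1}=O(L_j+\log(H_j\cdots H_r))$. By induction, all the numbers $L_j$ and $\log H_j$ are $O(\log(2b))$.

For an address $\pi=(h_1,\dots,h_j)$, let $\phi_\pi=\phi^j_{h_j}\circ\dots\circ\phi^1_{h_1}$, and let $\phi_\emptyset$ be the identity. The domain $B(\pi)\subseteq[L_0]$ of $\phi_\pi$ has density $\beta_1\cdots\beta_j$. The map $\phi_\pi$ sends it onto $[L_j]$ with fibres of equal size.

*The planting.* Let $G$ be the additive group of all functions $[L_0]\to\mathbb Z_q$. Since $|G|=(2b)^{O(1)}$, a large enough $C$ allows us to identify $G$ with a subset of the agents. For $\pi$ of depth $j$, let $G(\pi)$ consist of the functions $g\circ\phi_\pi$ with $g:[L_j]\to\mathbb Z_q$, extended by zero outside $B(\pi)$. This is a subgroup of order $q^{L_j}$, and it shrinks when $\pi$ is extended.

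Draw $a^*\in G$ and an address $h^*$ of depth $r$, uniformly and independently. For $j\ge1$, set

$$S_j=a^*+G(h^*_{\le j}),\qquad\pi_i^j=h^*_{\le j}\quad(i\in S_j).$$

For $1\le j<r$ and $i\in S_j$, let $z_i^j=1$ if $i\in S_{j+1}$, and $z_i^j=0$ otherwise. At depth zero, take $\Sigma_0=G$. Put $z_i^0=i$ if $i\in S_1$. For every other agent, let $z_i^0$ be the first element of $S_1$ in a fixed order.

To see that this planting is hidden, condition on $h^*_{\le j-1}$ and on the coset $a^*+G(h^*_{\le j-1})$. These determine $\sigma_{j-1}$ and $\pi_i^{j-1}$. An agent of this coset belongs to $S_j$ with probability $q^{L_j-L_{j-1}}$, whatever the value of $h_j^*$. On that event its symbol $z_i^{j-1}$ is fixed. Hence $h_j^*$ remains uniform under the required conditioning.

*The subgradients.* We use the Euclidean space of maps $[L_0]\to\mathbb R^q$, with the inner product averaged over $[L_0]$. Let $(e_k)_{k\in\mathbb Z_q}$ be the standard basis of $\mathbb R^q$. For $a\in G$ and $\pi$ of depth $j$, define

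$$\xi(a,\pi)(s)=\begin{cases}\dfrac{\sqrt\beta}{\beta_1\cdots\beta_j}\,e_{a(s)},&s\in B(\pi),\\[2mm]0,&s\notin B(\pi).\end{cases}$$

Its squared norm is $\beta/(\beta_1\cdots\beta_j)\le1$.

If $Z_i(\emptyset)=i$, let $C_i$ consist of the vectors $\xi(i,\pi)$ for which $Z_i$ equals one at every nonempty prefix of $\pi$, including $\pi$ itself if it is nonempty. In particular, $\xi(i,\emptyset)\in C_i$. If $Z_i(\emptyset)\ne i$, let $C_i=\{\xi(Z_i(\emptyset),\emptyset)\}$.

*The case $\omega=1$.* For each $a\in S_r$ we have $\xi(a,h^*)\in C_a$. Since $L_r=1$, any two of the $q$ elements of $S_r$ differ by a nonzero constant on $B(h^*)$. The corresponding vectors are therefore orthonormal, and their average has norm $q^{-1/2}\le\varepsilon$.

*The case $\omega=0$.* Write $B_j=B(h^*_{\le j})$. Let $w$ vanish on $B_r$, and put

$$w(s)=\frac{e_{a^*(s)}}{(1-\beta_j)\sqrt{\beta A_r}}\qquad\text{for }s\in B_{j-1}\setminus B_j,\ j\in[r].$$

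This is a unit vector, since

$$\|w\|^2=\frac1{\beta A_r}\sum_{j=1}^r\frac{\beta_1\cdots\beta_{j-1}}{1-\beta_j}=1.$$

Every element of $\bigcup_iC_i$ has the form $\xi(a,\pi)\in C_a$ with $a\in S_1$. Let $j-1$ be the length of the longest common prefix of $\pi$ and $h^*$. If $1\le l\le j-1$ and $a\in S_l$, then the planted symbol $z_a^l$ must be one. Since $\omega=0$, this forces $l<r$ and $a\in S_{l+1}$. By induction, $j\le r$ and $a\in S_j$. In particular, $a=a^*$ outside $B_j$.

We have $B(\pi)\subseteq B_{j-1}$, and all coordinates of $w$ and $\xi(a,\pi)$ are nonnegative. Keeping only the positions in $B(\pi)\setminus B_j$ gives

$$\langle w,\xi(a,\pi)\rangle\ge\frac1{(1-\beta_j)\sqrt{A_r}}\cdot\frac{|B(\pi)\setminus B_j|}{|B(\pi)|}.$$

If $\pi$ has depth $j-1$, the last fraction equals $1-\beta_j$. Otherwise the $j$th letter of $\pi$ differs from $h_j^*$. Then $B(\pi)$ and $B_j$ are the preimages under $\phi_{h^*_{\le j-1}}$ of a set $D$ as in (13) and of $\operatorname{dom}\phi^j_{h_j^*}$, respectively. The fibres have equal size, so the fraction is at least $(1-\eta)(1-\beta_j)$. In both cases (12) shows that the inner product is at least $\gamma'$.

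Finally, let $\mathcal X$ consist of all vectors $\xi(a,\pi)$, all possible vectors $w$, and all possible averages from the case $\omega=1$. Then $|\mathcal X|\le(r+3)|G|H_1\cdots H_r$, so $\log(2|\mathcal X|)=O(\log(2b))$. Lemma 4.2 completes the proof. □

### 4.4 Comparing the thresholds

The first values of the two thresholds are given in Table 1.

Table 1: Thresholds for $\gamma$ after $r$ rounds

| $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Few objectives, $1/(2r)$ | 0.500 | 0.250 | 0.167 | 0.125 | 0.100 |
| Many objectives, $1/t_r$ | 0.500 | 0.309 | 0.228 | 0.182 | 0.152 |

**Corollary 4.5.** *Let $\gamma\in(0,1)$ differ from all the numbers $1/(2r)$ and $1/t_r$ with $r\ge1$. There is a constant $C=C(\gamma)$ such that the following holds for $m\ge2$ and $n\ge C\log(2b)$. The least number of rounds of a $\gamma$-descent protocol, and also of a $\gamma$-test, is*

1. *$\lceil1/(2\gamma)\rceil$, if $b\ge m^Cn\log(2n)$;*
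2. *$\min\{r\mid t_r>1/\gamma\}=\frac1\gamma-\frac12\log\frac1\gamma+O(1)$, if $b\ge Cn\log(2n)$ and $m\ge(2b)^C$.*

*Proof.* Theorem 3.4 shows that the stated number of rounds suffices. If this number is one, it is minimal, since no test works without communication. Otherwise, apply Theorem 4.3 or Theorem 4.4 with one round fewer. The asymptotic formula follows from $t_r=r+\frac12\log r+O(1)$. □

## 5 Conclusions

We have determined how often separately computed directions must be merged, in high dimension, to guarantee common descent. For one round, the minimum norm rule of MSGDB applied to steepest descent directions already attains the optimal threshold $1/2$. For $r$ rounds, the threshold is $1/(2r)$ when the messages are long enough to serve all small groups of objectives. It is $1/t_r$ when the number of objectives exceeds a fixed power of the message length. In the latter case one projection per objective and round is optimal.

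The results leave open the behavior exactly at the thresholds and in the polynomial range between the two regimes. The constants in the lower bounds grow quickly with $r$, so fewer rounds may suffice in moderate dimension. Our methods also assume that each agent can project onto its own set $W_i$. A natural next step is to approximate these projections by bundle iterations and to count the subgradient evaluations needed to retain the optimal number of rounds.
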